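# Schema-Guided Transformation Induction

Claude

*Autonomous unpublished manuscript*

## From Queries to Transformations

An XML transformation selects parts of a document and then copies, reorders or deletes them. Node-selecting queries are the simplest case. We want to infer transformations from examples whose irrelevant subtrees have been replaced by states of a schema.

Earlier work falls into two groups.

- **Queries, with pruning.**
  - Node-selecting tree transducers (NSTTs) can be inferred from annotated trees [Carme et al., 2007].
  - For a deterministic schema and a given pruning strategy, stable monadic queries represented by deterministic NSTTs are learnable in polynomial time from characteristic samples of polynomial cardinality [Champavère, 2010; Niehren et al., 2013].
  - The extension of stability to transformations is left open in [Champavère, 2010].
- **Transformations, without pruning.**
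  - Top-down tree transducers without look-ahead are learnable on a given domain [Lemay et al., 2010; Boiret et al., 2016].
  - Look-ahead has been treated on words [Boiret et al., 2012].

## Contributions

We extend the learnability theorem for stable queries to top-down tree transducers with unambiguous regular look-ahead and unrestricted copying. The learner is deterministic and runs in polynomial time. It is given neither the pruning strategy nor the domain of the transducer, and the schema may be nondeterministic.

- **Strongly stable transformations** (Theorem 1). If pruned subtrees cannot affect the output, positive pruned examples suffice to learn the transformation on its domain. The characteristic sample has polynomial *total size*, with trees stored as DAGs.
- **All stable transformations** (Theorem 2). With negative examples, which cannot be avoided, there is a characteristic sample of polynomial cardinality. Stable queries are a special case.

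The price is a larger hypothesis class. Hypotheses can be evaluated efficiently, but they are weighted transducers rather than NSTTs (or majority votes, in one case of Theorem 2).

Several tools are borrowed:

- Hankel tables [Beimel et al., 2000; Habrard & Oncina, 2006; Marušić & Worrell, 2015];
- skew fields for automata with several tapes [Harju & Karhumäki, 1991];
- binary search in counterexamples [Rivest & Schapire, 1993];
- the conversion of a query learner into a characteristic sample [Goldman & Mathias, 1996; de la Higuera, 1997].

The main new step, in Lemmas 9 and 10, extracts a scalar look-ahead from a noncommutative table.

## Outline

1. XML, Schemas and Transformations
2. Tree Transducers
3. Schema-Guided Pruning
4. Stable Transformations
5. Learnability Results

## 1. XML, Schemas and Transformations

**Trees.** Inputs are trees over a fixed finite alphabet $\Sigma$ of constants and binary symbols. Unranked trees are covered by their Curryfied encoding. A *context* $c$ is a tree with one hole $\square$, and $c[u]$ is the result of filling it with $u$.

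We write $|t|$ for the number of nodes of $t$, and $\|t\|$ for its number of distinct subtrees, which is the size of its minimal DAG. Thus $\log_2|t|\le\|t\|$. Trees are given as DAGs unless stated otherwise.

**Schemas.** A schema is a bottom-up tree automaton $D$ with state set $\mathit{sta}(D)$. The trees it accepts are *valid*.

**Transformations.** An *output* is a finite prefix-closed set of words, called *paths*, over a fixed finite alphabet $\Delta$. It is an edge-labelled tree and is also stored as a DAG. A ranked tree $\sigma(o_1,\dots,o_r)$ is encoded by an edge $\sigma$ followed by edges $1,\dots,r$.

A *transformation* $\tau$ maps valid trees to outputs, where $\emptyset$ means "undefined" or "nothing selected". A monadic query becomes the transformation that returns all prefixes of the words $\nu\#$, where $\nu\in\{1,2\}^*$ ranges over the addresses of selected nodes.

## 2. Tree Transducers

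### Look-Ahead Transducers

**Definition.** A *look-ahead transducer* $A$ consists of:

- a tree automaton without useless states that has at most one accepting run on each tree;
- a finite set of output states, one of which is initial;
- for each automaton rule and each output state $q$, a right-hand side. This is an output, written as a tree. For binary rules, some of its leaves may be calls $q'(1)$ or $q'(2)$.

Given a run on a tree, the output of $q$ is its right-hand side for the rule at the root, with each call $q'(i)$ replaced by the output of $q'$ on the $i$-th subtree. Then $A(s)$ is the output of the initial state on the accepting run, and $\emptyset$ if $s$ is rejected. The size $|A|$ counts all rules and all right-hand sides, each for at least one.

This includes deterministic top-down transducers whose regular look-ahead also checks the domain.

### Outputs as Polynomials

Let $K$ be the two-element field, and let $\Omega=\Delta\cup\{y_1,y_2,\dots\}$, where the $y_i$ are fresh letters. We identify an output with the sum of its paths in the ring $K\langle\Omega\rangle$ of noncommutative polynomials. A *point* $X$ assigns square matrices of a common size, over a field containing $K$, to the letters. We use two published results.

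- **[Cohn, 1995].** The ring $K\langle\Omega\rangle$ embeds in a skew field $\mathbb F$, the free skew field. An $r\times r$ polynomial matrix is invertible over $\mathbb F$ exactly when it is *full*, that is, not a product of an $r\times(r-1)$ and an $(r-1)\times r$ polynomial matrix.
- **[Ivanyos et al., 2018, Theorem 1.5 and Corollary 1.7].** Given a square matrix of linear forms over $K$, one can decide in deterministic polynomial time whether it is full. If it is, one can also find a point over $K$ at which it is invertible.

A *presentation* of $g\in\mathbb F$ is an equation $g=uN^{-1}v$, where $u,v$ are vectors over $K$ and the entries of $N$ have degree at most one. A DAG presents its output, with $N$ the identity minus the labelled adjacency matrix. Sums and products have the usual block-triangular presentations.

If $N(X)$ is invertible, then $g$ is *defined at* $X$, with value $uN(X)^{-1}v$. Evaluation is a well-defined ring homomorphism on the elements defined at $X$. To see this, suppose $uN^{-1}v=0$. Then $\left(\begin{smallmatrix}N&v\\u&0\end{smallmatrix}\right)$ is not full. Its rank at $X$ is therefore at most that of $N(X)$, so its Schur complement vanishes there.

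**Lemma 1.** *The following can be done in polynomial time.*

1. *Decide whether a square matrix with presented entries is invertible, and if so present the entries of its inverse.*
2. *Find a point over $K$ at which finitely many given presentations are all defined.*

*Proof.* Let $N$ have entries of degree at most one, and homogenize it with a new letter $x_0$. If $N$ is full, so is the homogenized matrix, since we can set $x_0=1$ in a factorization.

Conversely, take a point at which the homogenized matrix is invertible. In an extension of $K$ with polynomially many elements, adding a suitable scalar to $X_0$ makes $X_0$ invertible and keeps the whole matrix invertible. Multiply all matrices of the point by $X_0^{-1}$, and write the elements of the extension as matrices over $K$. This gives a point over $K$ at which $N$ is invertible, so $N$ is full.

Thus we can test $N$ and find a point for it. Applying this to a block-diagonal matrix proves 2.

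For 1, write the matrix as $UN^{-1}V$. It is invertible exactly when $\left(\begin{smallmatrix}N&V\\U&0\end{smallmatrix}\right)$ is, and its inverse is, up to sign, a block of the inverse of this matrix. ∎

### Linear Transducers

**Definition.** A *linear transducer* of dimension $n$ assigns to each tree $u$ columns $\beta(u)\in K^n$ and $g(u)\in\mathbb F^n$. They are prescribed for constants. For binary $a$,

$$
\begin{aligned}
\beta(a(u,v))&=\sum_{j,l}B^a_{jl}\,\beta_j(u)\beta_l(v),\\
g(a(u,v))&=\sum_{j,l}\Big(L^a_{jl}\,g_j(u)\beta_l(v)+R^a_{jl}\,g_l(v)\beta_j(u)+C^a_{jl}\,\beta_j(u)\beta_l(v)\Big),
\end{aligned}\tag{1}
$$

where $B^a_{jl}\in K^n$ and $L^a_{jl},R^a_{jl},C^a_{jl}\in\mathbb F^n$. Let $\gamma(u)\in\mathbb F^{2n}$ be the column formed by $\beta(u)$ and $g(u)$. The transducer computes a pair $(f,h)$. Its *value* is $f(u)=\ell\gamma(u)$, for a row $\ell$ over $\mathbb F$. Its *weight* $h(u)$ is a $K$-linear form in $\beta(u)$. All coefficients are given by presentations.

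Here $\beta$ plays the role of the look-ahead. Note that (1) never multiplies two entries of $g$. We extend functions on trees $K$-linearly to formal $K$-combinations of trees.

**Lemma 2.**

1. *For each context $c$ there are matrices $N_c$ over $\mathbb F$ and $N'_c$ over $K$ with $\gamma(c[u])=N_c\gamma(u)$ and $\beta(c[u])=N'_c\beta(u)$ for all $u$.*
2. *If formal combinations $x,x'$ satisfy $\beta(x)=\beta(x')=0$, then $f(c_0[a(c[x],c'[x'])])=0$ for all contexts $c_0,c,c'$ and binary $a$.*
3. *If $(f,h)$ and $(f',h')$ have dimensions $n$ and $n'$, then $f-f'$ and $fh'$ are values of linear transducers of dimensions $n+n'$ and $nn'$.*

*Proof.* Elements of $K$ are central. So with one subtree fixed, (1) multiplies the column of the other subtree by a matrix on the left. This gives 1.

For 2, we have $\beta(c[x])=\beta(c'[x'])=0$. Every term of (1) has a factor from $\beta$, so $\gamma(a(c[x],c'[x']))=0$. Now apply 1.

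For 3, take the direct sum and the pair $(\beta\otimes\beta',\,g\otimes\beta')$, respectively. ∎

**Lemma 3.** *Presentations of $\gamma(s)$ and $f(s)$ are computable in polynomial time. One can decide in polynomial time whether $f$ is identically zero, and otherwise find $s$ with $f(s)\ne0$ and $\|s\|\le2n$.*

*Proof.* Compute $\beta$ on the distinct subtrees of $s$. Then (1) is a unitriangular linear system of polynomial size for their columns $g$, and Lemma 1 solves it.

For the zero test, start with $E=\emptyset$. Repeatedly add a constant, or a tree $a(e,e')$ with $e,e'\in E$, whose column lies outside the right span of $\gamma(E)$. Lemma 1 tests this condition by bordering an invertible submatrix. The final set is closed under subtrees and has at most $2n$ elements.

We show by induction that $\gamma(E)$ spans all columns. If $\gamma(u)=\sum_e\gamma(e)\mu_e$ and $\gamma(v)=\sum_{e'}\gamma(e')\mu'_{e'}$, two applications of Lemma 2.1 give

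$$\gamma(a(u,v))=\sum_{e,e'}\gamma(a(e,e'))\,\mu'_{e'}\mu_e ,$$

which is in the span. Hence $f$ vanishes everywhere if it vanishes on $E$. ∎

**Lemma 4.** *A look-ahead transducer $A$ converts in polynomial time into a linear transducer of dimension at most $|A|$. Its value is $A(s)$, and its weight is $1$ exactly on accepted trees. Moreover $\|A(s)\|\le|A|\,\|s\|$.*

*Proof.* A tree $u$ has at most one run ending in a given state $p$. Let $\beta_p(u)$ indicate whether this run exists. Let $g_{p,q}(u)$ be the output of $q$ on it, or $0$ if there is none.

A call $q'(1)$ at path $w$ in a right-hand side for $a(p_1,p_2)\to p$ contributes $w\,g_{p_1,q'}(u)\beta_{p_2}(v)$, and symmetrically for $q'(2)$. Every other node $w$ contributes $w\,\beta_{p_1}(u)\beta_{p_2}(v)$. These contributions are disjoint sets of paths, so we obtain (1), after padding $\beta$ with zeros.

Each subtree of $A(s)$ is determined by a subtree of $s$ and a node of a right-hand side. This gives the size bound. ∎

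## 3. Schema-Guided Pruning

A *pruned tree* may use states of $D$ as additional constants. We write $s\preceq t$ if $s$ arises from an accepting run of $D$ on $t$ by replacing some disjoint subtrees with their states. For deterministic $D$, this says that $t$ is a $D$-completion of $s$. From now on, transducers read pruned trees.

### Functionality

**Definition.** A pair $(f,h)$ is *$D$-functional* if $f(s)h(s')=f(s')h(s)$ whenever $s\preceq t$ and $s'\preceq t$ for some $t$.

**Lemma 5.** *$D$-functionality of a linear transducer of dimension $n$ is decidable in polynomial time. If it fails, one finds witnesses $s,s'$ of DAG size at most $4|\mathit{sta}(D)|^2(n+1)^2$.*

*Proof.* Describe $(t,s,s')$ by labelling each node of $t$ with two states and two bits. Both state labellings must be accepting runs. The two prunings cut at the topmost nodes where the respective bit is set. The indicator of correct descriptions is a weight of dimension $|\mathit{sta}(D)|^2$.

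Add to $\beta$ a coordinate that is always $1$. A node whose bit is set can then reset $\gamma$ to its value on a state constant. So $f(s),h(s),f(s'),h(s')$ have dimension $n+1$ as functions of the description. Apply Lemmas 2.3 and 3 to $f(s)h(s')-f(s')h(s)$, multiplied by the indicator. ∎

### Reading Paths

The value of a linear transducer need not be a polynomial, so we extend the operation "coefficient of $\pi$".

Use Lemma 1 to fix a point $X$ at which all coefficients of the transducer are defined. For $\pi=a_1\cdots a_k$ and a letter $x$, let $J_x$ be the matrix indexed by $0,\dots,k$ with a $1$ at $(i-1,i)$ when $a_i=x$, and zeros elsewhere. Consider the point over $K(z)$ given by

$$Y_x=(1-z)\,J_x\otimes I+z\,I\otimes X_x .$$

All coefficients are defined at $Y$, since their determinants are nonzero at $z=1$. Take the first entry of block $(0,k)$ of $f(s)(Y)$. Let $\kappa_\pi(f(s))\in K$ be the coefficient of $z^0$ in its Laurent expansion at $0$. If $f(s)$ is a polynomial, setting $z=0$ shows that this is its coefficient of $\pi$.

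**Lemma 6.** *Given a linear transducer, a valid $t$ and a path $\pi$, one can in polynomial time find $s\preceq t$ with $\kappa_\pi(f(s))=1$, or report that there is none. The same holds for the condition $h(s)=1$.*

*Proof.* Let $d(z)$ be the product of the determinants at $Y$ of the coefficient presentations, and let $r$ be the height of $t$. Recall that (1) never multiplies two entries of $g$. So for $s$ of height at most $r$, the entries of $d^{\,r+1}g(s)(Y)$ are polynomials in $z$ of polynomially bounded degree. The vectors $(\beta(s),g(s)(Y))$ therefore lie in a $K$-space of polynomial dimension.

For each subtree $t'$ of $t$ and each state $q$, consider the prunings of $t'$ along runs ending in $q$. Keep some whose vectors form a basis of the span of all these vectors. As (1) is $K$-bilinear, they can be chosen bottom-up among:

- the constant $q$, if $t'$ has a run ending in $q$;
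- $t'$ itself, if it is a constant with such a run;
- trees $a(s_1,s_2)$ formed, according to the rules of $D$, from prunings kept for the two subtrees.

Both conditions are $K$-linear in the vector. It thus suffices to test the prunings kept for $t$ and the final states. ∎

## 4. Stable Transformations

**Definition.** A *pruning strategy* is any map $\mathcal P$ on valid trees with $\mathcal P(t)\preceq t$. A transformation $\tau$ is *$\mathcal P$-stable* if

$$\mathcal P(t)\preceq t'\ \Longrightarrow\ \tau(t)\subseteq\tau(t').$$

It is *strongly $\mathcal P$-stable* if, moreover, this inclusion is an equality whenever $\tau(t)\neq\emptyset$.

The strategy may depend on $\tau$. As an illustration, take a catalogue and list each book that has a price, once in an index and once in a price table. This uses both look-ahead and copying. It is strongly stable when descriptions and reviews are pruned.

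**Definition.**

- A *positive example* is a pair $(\mathcal P(t),\tau(t))$ with $\tau(t)\ne\emptyset$.
- A *negative example* is a pair $(t,\pi)$ with $t$ valid and $\pi\notin\tau(t)$. Here $t$ is written without compression.
- A *sample* is a finite set of examples of one pair $(\tau,\mathcal P)$.
- $A$ *represents* $(\tau,\mathcal P)$ if the pairs $(s,A(s))$ with $s$ accepted are exactly the positive examples.

Stability gives, for every positive example $(s,o)$,

$$s\preceq t\ \Longrightarrow\ o\subseteq\tau(t),\qquad\text{with equality under strong stability.}\tag{2}$$

**Proposition 7.** *A query that is stable in the sense of [Champavère, 2010] is a stable transformation. A deterministic, or merely unambiguous, NSTT for its non-null pruned annotated trees yields a representing look-ahead transducer of linear size.*

*Proof.* In that definition, pruning keeps every selected node, and kept nodes have the same status in every completion. This gives the inclusion.

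Erase the annotations from the rules of the NSTT. The result is unambiguous, since a pruned tree has at most one accepted annotation. Add to each state a bit telling whether the subtree contains a selected node. One output state suffices. It returns $\emptyset$ if the bit is $0$. Otherwise it calls itself below edges $1$ and $2$ at binary nodes, and adds an edge $\#$ at selected nodes. ∎

Stable queries need some negative information, by the argument of [Gold, 1967]. Take the universal schema and path-only pruning. For $i\in\mathbb N\cup\{\infty\}$, let $Q_i$ select the $b$-labelled nodes of depth at most $i$. Every pruned example of $Q_i$ is one of $Q_\infty$. Every finite set of pruned examples of $Q_\infty$ belongs to some $Q_i$ with $i$ finite. The union of characteristic samples for $Q_\infty$ and that $Q_i$ would have to identify both.

## 5. Learnability Results

### Tables

Let $G$ map pruned trees to outputs, and let $\chi(s)$ be the constant term of $G(s)$. So $\chi(s)=1$ exactly when $G(s)\ne\emptyset$. Assume that $(G,\chi)$ is computed by an unknown linear transducer of dimension $n$. We access $G$ by *lookups*.

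A *test* is a function of one of the forms

$$\theta(u)=G(c[u])\,y\quad\text{with }y\in\{1,y_1,y_2,\dots\},\qquad\qquad\theta(u)=\chi(c[u]).$$

A *table* $T$ consists of $m\ge0$ tests $\theta_i$ and $m$ *basis trees* $b_j$ such that $M=(\theta_i(b_j))$ is invertible over $\mathbb F$. Define *coordinates* and *defects* by

$$\lambda(u)=M^{-1}(\theta_i(u))_i,\qquad\delta(\theta,u)=\theta(u)-\sum_j\theta(b_j)\lambda_j(u).$$

The defect is a Schur complement. If it is nonzero, adding $\theta$ and $u$ gives a larger table.

Our tests will only use $1,y_1,\dots,y_n$. By Lemma 2.1, each such test is a left-linear form in one of the $n+1$ columns $\gamma(u)y$. Hence

$$m\le2n(n+1).\tag{3}$$

### The Hypothesis of a Table

Call the constants and the trees $a(b_j,b_l)$ *elementary*. Choose by Lemma 1 a point $X$ over $K$ at which the coordinates of all elementary trees are defined. Let $\varepsilon(g)$ be the first entry of $g(X)$. This map is $K$-linear, and $\varepsilon(1)=1$.

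For constants $a$, put $\bar\lambda(a)=\varepsilon(\lambda(a))$ and $\hat\lambda(a)=\lambda(a)$. For binary $a$, put

$$
\begin{aligned}
\bar\lambda(a(u,v))&=\sum_{j,l}\varepsilon\big(\lambda(a(b_j,b_l))\big)\,\bar\lambda_j(u)\bar\lambda_l(v),\\
\hat\lambda(a(u,v))&=\sum_{j,l}\lambda(a(b_j,b_l))\Big(\hat\lambda_j(u)\bar\lambda_l(v)+\bar\lambda_j(u)\hat\lambda_l(v)-\bar\lambda_j(u)\bar\lambda_l(v)\Big).
\end{aligned}
$$

This is a linear transducer of dimension $m$, with value and weight

$$f_T(s)=\sum_jG(b_j)\hat\lambda_j(s),\qquad h_T(s)=\sum_j\chi(b_j)\bar\lambda_j(s).$$

The usual hypothesis for weighted tree automata would multiply $\hat\lambda_l(v)$ by $\hat\lambda_j(u)$. Lemma 3 would not apply to it, and we need that lemma to find small errors inside an unknown domain. The next three lemmas show that the scalars $\bar\lambda$ suffice, thanks to the fresh letters.

### Fresh Letters

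Let $\mathbb F_i$ be the skew subfield generated by $\Delta,y_1,\dots,y_i$. Its elements have presentations using only these letters. The first lemma is a variant of a classical fact about generalized identities [Amitsur, 1965].

**Lemma 8.** *Let $z_1,\dots,z_k$ be $K$-linearly independent columns over $\mathbb F_0$. If $\omega\in\mathbb F^k$ satisfies $\sum_pz_p\,y_i\,\omega_p=0$ for $i=1,\dots,k$, then $\omega=0$.*

*Proof.* The solutions of the first $i$ equations form a right vector space. By Gaussian elimination, it has a basis over $\mathbb F_i$. It suffices to show that a nonzero $\omega\in\mathbb F_i^k$ violates equation $i+1$, for then the dimension drops at each step until it is zero.

By Lemma 1, choose a point $X$ over $K$ at which all entries of the $z_p$ and of $\omega$ are defined. By also requiring suitable inverses to be defined, we ensure that $\omega(X)\ne0$, and that none of the finitely many nontrivial $K$-combinations of the $z_p$ vanishes at $X$.

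The matrix $Y$ assigned to $y_{i+1}$ remains free. If equation $i+1$ held, then $\sum_pz_p(X)\,Y\,\omega_p(X)=0$ for every $Y$. Letting $Y$ range over the matrix units gives

$$\sum_p\omega_p(X)_{rr'}\,z_p(X)=0\qquad\text{for all }r,r'.$$

Hence $\omega(X)=0$, a contradiction. ∎

**Lemma 9.** *Let $E,E'$ be finite sets, and let $\Phi:K^E\times K^{E'}\to\mathbb F_0$ be $K$-bilinear. Assume that $\Phi$ vanishes on $I\times I'$ for subspaces $I,I'$ of codimension at most $n$. Let $\mu\in\mathbb F^E$ and $\mu'\in\mathbb F^{E'}$ have entries in the domain of $\varepsilon$. Suppose that for $i=1,\dots,n$,*

$$\sum_{e\in E}\Phi(e,e')\,y_i\,\mu_e=0\quad(e'\in E'),\qquad\sum_{e'\in E'}\Phi(e,e')\,y_i\,\mu'_{e'}=0\quad(e\in E).$$

*Then $\Phi(\varepsilon(\mu),\varepsilon(\mu'))=0$.*

*Proof.* View $\Phi(x,\cdot)$ as a column in $\mathbb F_0^{E'}$. Let $W$ be the right $\mathbb F_0$-span of these columns for $x\in I$, and let $Z$ be a matrix over $\mathbb F_0$ with kernel $W$.

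The $K$-linear map $x\mapsto Z\Phi(x,\cdot)$ vanishes on $I$. It can therefore be written as $\sum_{p\le k}z_p\alpha_p(x)$, with $k\le n$, $K$-independent columns $z_p$, and $K$-linear forms $\alpha_p$.

Multiplying the first family of equations by $Z$ gives

$$\sum_pz_p\,y_i\,\omega_p=0,\qquad\text{where }\omega_p=\sum_e\alpha_p(e)\mu_e .$$

By Lemma 8, all $\omega_p$ vanish. Applying $\varepsilon$ yields $\alpha_p(\varepsilon(\mu))=0$ for all $p$, so $\Phi(\varepsilon(\mu),\cdot)\in W$.

Thus $\Phi(\varepsilon(\mu),\cdot)=\sum_r\Phi(x_r,\cdot)\nu_r$ with $x_r\in I$. Symmetrically, $\Phi(\cdot,\varepsilon(\mu'))=\sum_{r'}\Phi(\cdot,x'_{r'})\nu'_{r'}$ with $x'_{r'}\in I'$. Therefore

$$\Phi(\varepsilon(\mu),\varepsilon(\mu'))=\sum_{r,r'}\Phi(x_r,x'_{r'})\,\nu'_{r'}\nu_r=0.\qquad∎$$

### Refining a Table

Let $b_T$ be the number of distinct subtrees of all basis trees, and let $c_T$ be the largest DAG size of a context in $T$.

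**Lemma 10.** *Suppose that $T$ uses only $1,y_1,\dots,y_n$, and that $(f_T(s),h_T(s))\ne(G(s),\chi(s))$. Without knowing $n$, one can find a test $\theta$ obeying the same restriction and a tree $u$ with $\delta(\theta,u)\ne0$, such that:*

- *$u$ is elementary or a subtree of $s$;*
- *$O((m+1)^2(1+\log|s|))$ lookups are made;*
- *the context of $\theta$ and all trees looked up have DAG size at most $c_T+b_T+O(\|s\|^2)$;*
- *the time is polynomial in $n$ and the sizes of $s$, the table, its hypothesis and the answers.*

*Proof.* For a tree $w$ and an elementary tree $e$, write

$$\bar w=\sum_j\bar\lambda_j(w)\,b_j,\qquad\tilde e=\sum_j\varepsilon(\lambda_j(e))\,b_j .$$

**Splitting.** We use trees in which some subtrees are frozen into leaves. The other nodes are *open*. If there are $N\ge2$ open nodes, descend from the root to the heavier child until at most $2N/3$ remain. This writes the tree as $c[w]$, where both parts have an open node and at most $11N/12$ of them.

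Repeatedly passing to $w$, or to $c$ with a frozen leaf in its hole, thus ends after $O(1+\log|s|)$ steps. Each step adds at most $\|s\|$ nodes to the DAG, apart from basis trees, and takes polynomial time.

**Locating.** Let $\varphi$ map trees to a $K$-vector space, and let $t$ be a subtree of $s$ with $\varphi(t-\bar t)\ne0$. We find a context $c$ and an elementary $e$ with $\varphi(c[e-\tilde e])\ne0$.

Frozen leaves will be basis trees $b_j$, on which $\bar\lambda$ is taken to be the $j$-th unit vector. Multilinearity of $\bar\lambda$ gives

$$\varphi\big(c[w]-\overline{c[w]}\big)=\varphi\big(c[w-\bar w]\big)+\sum_j\bar\lambda_j(w)\,\varphi\big(c[b_j]-\overline{c[b_j]}\big).$$

Some term on the right is nonzero. Accordingly, continue with $\varphi(c[\cdot])$ and $w$, or with $\varphi$ and $c[b_j]$. When one open node remains, the current tree is elementary and its barred combination is $\tilde e$, as required. Each step evaluates $\varphi$ on $O(m+1)$ trees.

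**A wrong weight.** We have $h_T(s)=\chi(\bar s)$. If this differs from $\chi(s)$, locate with $\varphi=\chi$. Then

$$\varepsilon\big(\delta(\chi(c[\cdot]),e)\big)=\chi(c[e-\tilde e])\ne0,$$

so we have a nonzero defect.

**A wrong value.** Suppose $f_T(s)\ne G(s)$. If $\hat\lambda(s)=\lambda(s)$, the test $G$ has a nonzero defect at $s$.

Otherwise, split $s$ repeatedly. Pass to $w$ if $\hat\lambda(w)\ne\lambda(w)$, and freeze $w$ if not. Since $\hat\lambda=\lambda$ on constants, we reach a subtree $a(u,v)$ on which $\hat\lambda$ and $\lambda$ differ, although they agree on $u$ and on $v$.

Multiply by $M$. For some $i$, the bilinear map $\Psi(x,x')=\theta_i(a(x,x'))$ satisfies

$$\Psi(u,v)\ne\sum_{j,l}\Psi(b_j,b_l)\Big(\lambda_j(u)\bar\lambda_l(v)+\bar\lambda_j(u)\lambda_l(v)-\bar\lambda_j(u)\bar\lambda_l(v)\Big).$$

Compute the defects of the tests $\Psi(\cdot,b_l)$ at $u$ and of the tests $\Psi(b_j,\cdot)$ at $v$. If one is nonzero, we are done. Otherwise the right side equals $\Psi(u,\bar v)+\Psi(\bar u,v)-\Psi(\bar u,\bar v)$, and so

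$$\Psi(u-\bar u,\;v-\bar v)\ne0 .$$

Locate in the first argument and then in the second. This gives contexts $c,c'$ and elementary trees $e,e'$ with $\Psi(c[e-\tilde e],c'[e'-\tilde e'])\ne0$. Let $c_0$ be the context of $\theta_i$, and put

$$\Phi(x,x')=G\big(c_0[a(c[x],c'[x'])]\big).$$

The map $\Psi(c[\cdot],c'[\cdot])$ is either $\Phi y$ or the constant term of $\Phi$. In both cases,

$$\Phi(e-\tilde e,\;e'-\tilde e')\ne0.\tag{4}$$

Use the lists $E=(e,b_1,\dots,b_m)$ and $E'=(e',b_1,\dots,b_m)$ as index sets. For $p=1,2,\dots$, compute the defects of the tests $\Phi(\cdot,x')y_p$ at $e$, for $x'\in E'$, and of the tests $\Phi(x,\cdot)y_p$ at $e'$, for $x\in E$. Return the first nonzero one.

This succeeds for some $p\le n$. Otherwise, the equations of Lemma 9 would hold with $\mu=(1,-\lambda(e))$ and $\mu'=(1,-\lambda(e'))$. By Lemma 2.2, $\Phi$ vanishes on the product of the kernels of $\beta$ in $K^E$ and $K^{E'}$, which have codimension at most $n$. Lemma 9 would then contradict (4).

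All values of $p$ use the same $(m+1)^2$ lookups. The stated bounds now follow from those for splitting and locating. ∎

### Learning Algorithm

Order examples by size, and then lexicographically by a canonical encoding. The learner treats a tree that is absent from the sample as lying outside the domain. Every subroutine is deterministic.

```
learn_D(S)
// parameters: a schema D; a mode, strong or general
// lookups: G(s) = o if (s,o) is in S, and G(s) = ∅ otherwise

T ← empty table
loop
  if some (s,o) in S has (f_T(s), h_T(s)) ≠ (o,1) then
      take s from the least such example
  else if mode = strong and (f_T,h_T) is not D-functional then
      get two witnesses from Lemma 5
      s ← the first one on which (f_T,h_T) differs from (G,χ)
  else if mode = general and some (t,π) in S has
          a pruning s ⪯ t with κ_π(f_T(s)) = 1 then
      take the least such example, and s from Lemma 6
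      vote(t)                          // may return a hypothesis
  else return (f_T,h_T)
  enlarge T by applying Lemma 10 to s
```

The procedure `vote(t)` serves only to handle very large negative examples. A look-ahead transducer $A'$ is *refuted* by $(s,o)$ if $A'(s)\ne o$. It is refuted by $(t',\pi)$ if $\pi\in\bigcup_{s\preceq t'}A'(s)$. For $k=1,\dots,\lfloor\log_2|t|\rfloor$, the procedure does the following.

1. Let $V$ contain all look-ahead transducers whose code has fewer than $k$ bits.
2. While $V\neq\emptyset$ and some example in $S$ refutes at least half of $V$, delete those refuted by the least such example.
3. If $V\ne\emptyset$, end the algorithm. Return the pathwise majority of the maps $t'\mapsto\bigcup_{s\preceq t'}A'(s)$ for $A'\in V$.

A returned linear transducer is applied to a valid tree $t$ as follows.

- In strong mode, find $s\preceq t$ with $h_T(s)=1$ and output the paths with $\kappa_\pi(f_T(s))=1$. Output $\emptyset$ if there is no such $s$.
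- In general mode, output the paths with $\kappa_\pi(f_T(s))=1$ for some $s\preceq t$.

By Lemmas 4 and 6, every returned hypothesis decides membership of a path in polynomial time. As outputs are prefix-closed, a correct hypothesis can write $\tau(t)$ by depth-first search, with polynomial time per output node.

### Main Results

**Theorem 1.** *Let $D$ be a schema, and run $\mathrm{learn}_D$ in strong mode.*

1. *On a sample $S$ of a strongly stable transformation, it stops in time polynomial in $|D|$ and the size of $S$.*
2. *Let $\tau$ be strongly $\mathcal P$-stable, and let $A$ represent $(\tau,\mathcal P)$. There is a set $\mathcal{CS}$ of positive examples, of total size polynomial in $|A|+|D|$, such that for every sample $S\supseteq\mathcal{CS}$ of $(\tau,\mathcal P)$, the hypothesis outputs $\tau(t)$ on every valid $t$ with $\tau(t)\ne\emptyset$.*

**Theorem 2.** *Let $D$ be a schema, and run $\mathrm{learn}_D$ in general mode.*

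1. *On a sample $S$ of a stable transformation, it stops in time polynomial in $|D|$ and the size of $S$.*
2. *Let $\tau$ be $\mathcal P$-stable, and let $A$ represent $(\tau,\mathcal P)$. There is a set $\mathcal{CS}$ of positive and negative examples, of cardinality polynomial in $|A|+|D|$, such that for every sample $S\supseteq\mathcal{CS}$ of $(\tau,\mathcal P)$, the hypothesis outputs $\tau(t)$ on every valid $t$.*

### Proof

**Running time.** The pair $(G,\chi)$ defined by $S$ has a linear transducer whose dimension is at most the size of $S$. Indeed, let $\beta$ indicate which subtree of a positive input has been read, and put the outputs in the final row.

The selected tree $s$ always satisfies the assumption of Lemma 10:

- In the first branch, this is immediate.
- In the second, $(G,\chi)$ is $D$-functional by (2), so the hypothesis differs from it on one of the witnesses.
- In the third, (2) gives $\pi\notin G(s)$, so $f_T(s)\ne G(s)$.

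By (3), there are polynomially many rounds. Every selected $s$ has DAG size at most some polynomial $\sigma$, since it is an input in $S$, a witness from Lemma 5, or a pruning of an uncompressed tree in $S$.

A round increases $b_T$ by at most $\sigma$, and $c_T$ by at most $b_T+O(\sigma^2)$. Hence

$$b_T\le m\sigma,\qquad c_T=O(m^2\sigma+m\sigma^2).\tag{5}$$

Presentations are recomputed from the table in each round, so all subroutines have inputs of polynomial size. Each set $V$ in `vote(t)` has at most $|t|$ members. This proves part 1 of both theorems.

**The ideal run.** Run the algorithm on the possibly infinite set of all examples of $(\tau,\mathcal P)$, using only positive ones in strong mode. Now $G(s)=A(s)$, and $n\le|A|$ by Lemma 4. By (3), this run enlarges the table at most $2n(n+1)$ times and then stops.

Let $\mathcal{CS}$ consist of the examples that this run selects, including those selected in `vote`, together with all pairs $(s,A(s))$ for which $s$ is looked up and $A(s)\neq\emptyset$.

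On any sample $S\supseteq\mathcal{CS}$, the algorithm repeats the ideal run. We check this step by step.

- A lookup with a nonempty ideal answer finds that answer in $\mathcal{CS}$.
- A lookup with an empty ideal answer finds nothing, because no positive example has that input.
- If the ideal run selects the least example with some property, this example is also the least one in $S$. If it finds none, there is none in $S$.

**Correctness.** Suppose the ideal run returns $(f_T,h_T)$. Then $f_T(\mathcal P(t))=\tau(t)$ and $h_T(\mathcal P(t))=1$ whenever $\tau(t)\ne\emptyset$.

In strong mode, such a tree $t$ therefore has a pruning $s$ of weight $1$. For any such $s$, $D$-functionality gives $f_T(s)=f_T(\mathcal P(t))=\tau(t)$.

In general mode, $\mathcal P(t)$ supplies every path of $\tau(t)$. No other path is produced, since no negative example is violated.

Suppose instead that `vote` returns. Then each example refutes fewer than half of $V$. If $\pi\in\tau(t)$, more than half of $V$ maps $\mathcal P(t)$ to $\tau(t)$ and so produces $\pi$. If $\pi\notin\tau(t)$, fewer than half produce $\pi$. The majority is thus correct.

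**Size of the sample in Theorem 1.** If the hypothesis fails on a positive example, then one of

$$(f_T-G)\chi,\qquad(h_T-\chi)\chi$$

is not identically zero. By Lemma 2.3, both have dimension at most $(m+n)n$. By Lemma 3, the hypothesis fails on a positive example whose input has DAG size at most $2(m+n)n$. By Lemma 4, its output is at most $|A|$ times larger. So the least failing example has polynomial size.

The witnesses from Lemma 5 have polynomial DAG size too. Thus (5) holds in the ideal run with $\sigma$ polynomial in $|A|+|D|$. Building the hypotheses and applying Lemma 10 require polynomially many lookups, each of polynomial DAG size. Lemma 4 bounds their answers. This proves Theorem 1.

**Cardinality of the sample in Theorem 2.** The same argument bounds $\log_2|s|\le\|s\|$ in rounds caused by positive examples.

Let $k_0$ be one more than the length of the code of $A$. No example refutes $A$, so `vote` returns at the latest when $k=k_0$. For each $k$ it selects at most $k$ examples, and these are the same in every round. It therefore contributes at most $k_0^2$ examples.

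If `vote(t)` does not return, then $\log_2|s|\le\log_2|t|<k_0$, so Lemma 10 makes polynomially many lookups. This proves Theorem 2. ∎

### Unknown Domains and Unambiguous Queries

**Corollary 1.** *Partial transformations defined by look-ahead transducers are learnable from input–output pairs alone, in polynomial time and from samples of polynomial total size. The domain is not given, and the hypothesis is correct on all of it.*

*Proof.* Apply Theorem 1 with the universal schema and $\mathcal P(t)=t$. ∎

The domain itself cannot be identified, since regular languages are not identifiable from positive examples [Gold, 1967]. Compression is also necessary for the size bound, since a small automaton may accept only exponentially large trees.

**Corollary 2.** *Stable monadic queries represented by unambiguous NSTTs are learnable in polynomial time from polynomially many pruned examples and rejected nodes.*

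*Proof.* Combine Proposition 7 and Theorem 2. The proof of the theorem is unchanged if both the negative examples and the conclusion are restricted to paths $\nu\#$, with $\nu$ a node of $t$. ∎

Unambiguous NSTTs can be exponentially smaller than deterministic ones. An example, without pruning, is the query that selects the root of a chain when the $k$-th label from the top is $b$.

## Summary

- Learnability by stability extends from monadic queries to transformations with copying and regular look-ahead.
- Under strong stability, positive pruned examples of polynomial total size suffice.
- Neither the pruning strategy nor the domain of the transducer has to be known.

## Perspectives

- Can the learner return a look-ahead transducer instead of a linear one?
- Theorem 2 bounds the number of examples but not their size. For which strategies do small negative examples suffice?
- Can pruned subtrees, or text values, be copied verbatim to the output?
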